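# The Exact Price of Double Fairness in Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized pricing policy is *doubly fair* (Xu, Qiao and Wang, 2023) if all customer groups are offered the same average price and the buyers in all groups pay the same average price. We ask how much revenue these constraints can cost, compared with unrestricted price discrimination. For $n\ge2$ equally large groups, arbitrary demand curves and an arbitrary finite price list, the worst-case ratio is exactly
$$\Gamma_n=2+\sum_{i=1}^{n-2}\frac{\sqrt{1+4/i}-1}{2}=\ln n+O(1).$$
For the best single price the ratio is $n$, so randomization reduces the cost of fairness exponentially. A policy with the optimal guarantee can be computed by linear programming. The logarithmic bound depends on comparing *means*: if paid prices are compared through any higher moment, the ratio returns to $n$.

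## 1 Introduction

A seller who can tell customer groups apart can usually earn more by charging them different prices. In the model of Xu, Qiao and Wang (2023), each sale proceeds as follows.

> **Pricing with groups.**
> 1. A customer arrives, with an observed group $e$ and a private valuation.
> 2. The seller draws a price from a lottery $\pi^e$ over a fixed list.
> 3. The customer buys if the price does not exceed the valuation.

They impose two constraints. *Procedural fairness* equalizes the expected offered price across groups. *Substantive fairness* equalizes the expected price conditional on a purchase. A single common price satisfies both. They give an example in which a doubly fair lottery earns about 2% more than any single price, and they study how to learn the best such lottery.

This leaves open how good that benchmark is. With $n$ groups, a single price may earn only a $1/n$ fraction of the revenue of unrestricted discrimination. If fair lotteries were always close to a single price, double fairness would be just as expensive. The next example shows that they need not be close.

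**Example 1.** Two equally large groups have the following acceptance rates.

| Price | 1/2 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Group 1 | 1 | 1 | 1/4 | 1/4 | 1/16 |
| Group 2 | 1 | 1/2 | 1/2 | 1/8 | 1/8 |

The best single price earns $3/4$ per customer, and unrestricted discrimination earns $1$. Offer Group 1 the prices $1,4$ with probabilities $2/9,7/9$, and offer Group 2 the prices $2,8$ with probabilities $7/9,2/9$. In both groups the mean offer is $10/3$, the mean paid price is $12/5$, and the revenue is $1$. Here double fairness costs nothing.

We therefore ask: *what fraction of the revenue of price discrimination can a doubly fair seller always keep?*

**Summary of Results.** Let $x_i=(\sqrt{1+4/i}-1)/2$ and $\Gamma_n=2+x_1+\dots+x_{n-2}$. For $n$ equally large groups we prove the following.

- On every price list and for all demand curves, an efficiently computable doubly fair policy keeps a $1/\Gamma_n$ fraction (Theorem 7).
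- No larger fraction can be guaranteed, for any $n\ge2$ (Theorem 8).
- A doubly fair policy can earn almost $n$ times as much as every single price. The guarantee falls to $1/n$ if substantive fairness uses a moment of any order $\alpha>1$ (Theorem 9).

| Number of groups | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Worst-case ratio, single price | 2 | 3 | 4 | 10 | 100 |
| Worst-case ratio, doubly fair | 2 | 2.62 | 2.98 | 4.01 | 6.36 |

The worst-case advantage of lotteries is thus invisible with two groups and begins with three.

**Technical Novelty.** Lotteries that equalize paid prices generally have different mean offers. Correcting this on a bounded list displaces sales and disturbs the paid prices again. We use a fractional-linear change of prices that preserves both constraints and turns this cost into one explicit factor. What remains is a non-convex packing problem, which we solve exactly through its optimality conditions. Groups that seldom buy do not fit this problem directly. We merge them by a randomized rounding whose loss is covered by slack in the highest-priced groups.

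## 2 Related Works

**Fairness in Pricing.** Cohen, Elmachtoub and Lei (2022) compare fairness in price, demand and surplus for deterministic prices. Chen, Lyu, Zhang and Zhou (2021) and Chen, Simchi-Levi and Wang (2023) study learning under fairness constraints. Our model and both constraints come from Xu et al. (2023), who bound regret against the constrained optimum. We compare that optimum with the unconstrained one, in the spirit of the price of fairness of Bertsimas, Farias and Trichakis (2011). We know of no earlier bound for double fairness better than the factor $n$ inherited from a single price.

**Single Prices versus Discrimination.** The ratio between discriminatory and uniform pricing can equal the number of segments (Malueg and Snyder, 2006; Alaei et al., 2019). Better bounds in terms of $n$ assume a shape for demand. Bergemann, Castro and Weintraub (2022) obtain the factor $2$ for concave profit functions with common support. For regular distributions, the gap to the optimal auction is about $2.62$ with one item (Jin et al., 2019) and $\Theta(\log k)$ with $k$ items (Jin et al., 2021). The latter gives $O(\log n)$ for $n$ equal *regular* groups. Jin and Li (2026) study the effect of allowing a few distinct prices. Our bound needs no shape assumption, holds on every price list, and is exact for each $n$.

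**Techniques We Build On.** Two-price lotteries implement the ironing of Myerson (1981); see Bulow and Roberts (1989) and Chawla et al. (2010). Our functions $u_e$ are the revenues of the triangular distributions of Alaei et al. (2019), in transformed prices. Our lower bound adapts the harmonic instance of Hartline and Roughgarden (2009) and the buyer with demand $1/(1+v)$ used by Alaei et al. (2019) and Jin et al. (2019). The change of variables resembles that of Charnes and Cooper (1962), and the rounding is a biased form of systematic sampling (Madow, 1949).

## 3 Problem Setup

**Problem Description.** There are $n\ge2$ groups with population shares $q_e$, and a price list $V=\{v_1<\dots<v_d\}$ with $v_1>0$. Group $e$ accepts price $v$ with probability $F_e(v)$, which is non-increasing in $v$. A policy is a tuple $\pi=(\pi^1,\dots,\pi^n)$ of distributions on $V$. Its revenue is $\sum_eq_e\,\mathbb E_{\pi^e}[vF_e(v)]$.

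**Definition 2 (Double Fairness).** A policy is doubly fair if there are numbers $m$ and $s$ such that, for every $e$,
$$\mathbb E_{\pi^e}[v]=m,\qquad \frac{\mathbb E_{\pi^e}[vF_e(v)]}{\mathbb E_{\pi^e}[F_e(v)]}=s. \tag{1}$$

For $n=2$ this is the definition of Xu et al. (2023).

**Key Quantities.** Let $\mathrm{Fair}$ be the optimal doubly fair revenue, and let
$$\mathrm{Single}=\max_{v\in V}\sum_eq_e\,vF_e(v),\qquad \mathrm{Disc}=\sum_eq_e\max_{v\in V}vF_e(v).$$
Then $\mathrm{Single}\le\mathrm{Fair}\le\mathrm{Disc}$. Their ratios do not depend on the unit of money. We will use the identity
$$\frac{x_i}{1+x_i}+ix_i=1. \tag{2}$$
It implies $\frac1{i+1}<x_i<\frac1i$, and hence $1+\ln n\le\Gamma_n\le3+\ln n$.

**Technical Assumptions.**

**Assumption 1 (Positive Acceptance).** $F_e(v_d)>0$ for every $e$.

As in Xu et al. (2023), this makes (1) well defined. Our bounds do not depend on how small these probabilities are.

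**Assumption 2 (Equal Groups).** The mass $q_eF_e(v_1)$ of potential buyers is the same in every group.

Customers who reject $v_1$ never buy. Discarding them rescales $F_e$ and leaves (1) unchanged. So from now on $F_e(v_1)=1$, and revenues are *unweighted sums* over groups.

**Definition 3 (Price of Double Fairness).** The price of double fairness for $n$ groups is the supremum of $\mathrm{Disc}/\mathrm{Fair}$ over all finite lists and all demands satisfying Assumptions 1 and 2.

## 4 Algorithm

The constraints (1) are non-convex, but they become linear once $s$ is fixed, a fact also used by Xu et al. (2023). For the optimal worst-case guarantee it suffices to try the values of $s$ on the list.

> **Algorithm 1: Anchored Lotteries**
> 1. **Input:** the list $V$ and the demands $F_1,\dots,F_n$.
> 2. For each $s\in V$, maximize revenue over $(\pi,m)$ subject to $\mathbb E_{\pi^e}[v]=m$ and $\mathbb E_{\pi^e}[(v-s)F_e(v)]=0$ for all $e$.
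> 3. **Output:** the best of these $d$ policies.

### 4.1 Algorithm Components

The analysis uses two kinds of feasible solutions. The first is a single price. The second uses $v_1$ to offset a group's expensive sales, and $v_d$ to raise its mean offer to the common level.

Let $p_e\in V$ maximize $vF_e(v)$, and define
$$h=\frac1{v_d},\qquad b_e=F_e(p_e),\qquad R_e=p_eb_e,\qquad t_e=\frac1{p_e}-h,\qquad u_e(t)=\frac{b_e}{t_e+b_e(t-t_e)}.$$

**Lemma 4 (Fair Lotteries).** Let $s\in V\setminus\{v_d\}$, $t=1/s-h$ and $1\le\mu\le1/\max_eF_e(v_d)$. There is a doubly fair policy with mean paid price $s$ in which every group with $p_e\ge s$ yields revenue at least
$$\frac{\min\{u_e(t),\ \mu b_e/t\}}{1+h\mu/t}.$$

The proof is in Appendix A.1.

### 4.2 Computational Cost

Algorithm 1 solves $d$ linear programs, each with $nd+1$ variables and $3n$ equality constraints. Each is feasible because it admits the single price $s$. The algorithm runs in polynomial time. We do not claim that its output attains $\mathrm{Fair}$ on every instance.

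## 5 Revenue Analysis

### 5.1 Upper Bound

Think of $t$ in Lemma 4 as time. Group $e$ arrives at time $t_e$, and its contribution $u_e(t)$ then decays. A bound on fair revenue limits the total contribution at each time. This suggests the following problem.

**Definition 5 (Schedule).** An $N$-schedule consists of a number $\theta\in[0,1]$ and $N$ *entries* $(t_e,c_e)\in[0,\infty)^2$ with $t_e+c_e>0$, such that
$$\frac{\theta}{1+t}+\sum_{e:\,t_e\le t}\frac1{t+c_e}\le1\qquad\text{for all }t\ge0.$$
The left side is the *load* at time $t$. Entry $e$ has *size* $r_e=1/(t_e+c_e)$. The *value* of the schedule is $\theta+\sum_er_e$.

**Lemma 6 (Optimal Schedule).** Every $N$-schedule has value at most $1+x_1+\dots+x_N$.

**Theorem 7 (Revenue Guarantee).** Algorithm 1 returns a doubly fair policy with revenue at least $\mathrm{Disc}/\Gamma_n$.

*Proof sketch.* Normalize the algorithm's revenue to $1$, and set aside a set of at least two highest-priced groups. They cancel the denominator in Lemma 4 and supply the term $\theta/(1+t)$, while their discriminatory revenue is at most $1+\theta$. The other groups become at most $n-2$ entries, after those that seldom buy are merged. Accounting for the rounding gives $\mathrm{Disc}\le1+\text{value}$. Appendix A.2 gives this reduction, and Appendix A.3 proves Lemma 6. ∎

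### 5.2 Lower Bound

**Theorem 8 (Tightness).** For every $n\ge2$ there are instances with $d=n+1$ prices whose ratio $\mathrm{Disc}/\mathrm{Fair}$ is arbitrarily close to $\Gamma_n$. Hence the price of double fairness is exactly $\Gamma_n$.

The construction uses both constraints. One group is profitable only at the top price. By procedural fairness, serving it forces almost equally many useless offers to the other groups. Substantive fairness then limits their combined revenue through (2). See Appendix A.4.

### 5.3 Comparison with Other Requirements

**Theorem 9.** Fix $n\ge2$.

1. The suprema of $\mathrm{Fair}/\mathrm{Single}$ and of $\mathrm{Disc}/\mathrm{Single}$ both equal $n$.
2. Fix $\alpha>1$, and replace the second condition in (1) by equality of $\mathbb E[v^\alpha\mid\text{purchase}]$ across groups. The price of this notion of fairness is $n$.

The proof is in Appendix A.5.

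## 6 Discussion

**Online Pricing.** Any learner with sublinear regret against the optimal doubly fair policy asymptotically earns at least $\mathrm{Disc}/\Gamma_n$ per round. The regret benchmark of Xu et al. (2023) therefore carries a guarantee against unrestricted pricing.

**What the Constraints Prevent.** By Theorem 9, a seller can equalize both averages and still obtain nearly the largest possible gain from discrimination. Equal averages do not certify that group information is worth little to the seller.

**Unequal Groups.** Suppose the masses $q_eF_e(v_1)$ are proportional to positive integers with sum $N$. Split the groups into $N$ equal subgroups, apply Theorem 7, and average the lotteries within each original group. Averaging preserves (1) because $m$ and $s$ are common. Thus $\mathrm{Disc}\le\Gamma_N\,\mathrm{Fair}$. We have not determined the exact ratio for unequal groups.

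**Narrow Price Lists.** Our worst cases use widely separated prices and small acceptance probabilities. The exact ratio under a bound on $v_d/v_1$ or on $\min_eF_e(v_d)$ remains open.

## 7 Conclusion

For $n$ equal groups, double fairness costs exactly the factor $\Gamma_n=\ln n+O(1)$ in the worst case, with no shape assumption on demand. Forbidding randomization, or comparing a higher moment of paid prices, raises this cost to $n$.

## Appendix A: Proof Details

Auxiliary notation is local to each subsection.

### A.1 Proof of Lemma 4

If $s=v_1$, use the single price $v_1$. It earns $(1/t)/(1+h/t)$ from every group, which suffices because $u_e(t)\le1/t$ and $\mu\ge1$. Now let $s>v_1$.

**Changing variables.** For $v<v_d$ put $v'=v/(1-hv)$. Then $s'=1/t$, and $p_e'=1/t_e$ when $p_e<v_d$. Let $\ell=v_1'$ and $M=\ell+\mu(s'-\ell)$, so that $s'\le M\le\mu s'$.

Call a distribution $\nu$ on $V\setminus\{v_d\}$ *admissible* if $\mathbb E_\nu v'\le M$. It defines a lottery on $V$ by
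$$\pi(v)=\frac{\nu(v)(1+hv')}{1+hM}\quad(v<v_d),\qquad \pi(v_d)=\frac{h(M-\mathbb E_\nu v')}{1+hM}.$$
For a group with demand $F$, put
$$A=\mathbb E_\nu[F(v)],\qquad Z=\mathbb E_\nu[v'F(v)]+(M-\mathbb E_\nu v')F(v_d).$$
Since $v(1+hv')=v'$, the mean offer, revenue and acceptance rate of $\pi$ are
$$\frac M{1+hM},\qquad \frac Z{1+hM},\qquad \frac{A+hZ}{1+hM}.$$
The mean offer does not depend on $\nu$. The mean paid price is $s$ exactly when $Z=s'A$, and the revenue is then at least $(A/t)/(1+h\mu/t)$.

The point mass $\delta_{v_1}$ is admissible and has $A=1$ and $Z=\ell+\mu(s'-\ell)F(v_d)\le s'$. So any admissible $\nu$ with $Z\ge s'A$ can be mixed with $\delta_{v_1}$ to reach $Z=s'A$ without decreasing $A$. Call this *balancing*.

**Choosing the lotteries.** For groups with $p_e<s$, balance $\delta_s$. For the others, write $p=p_e$ and $b=b_e$. We need $A\ge\min\{tu_e(t),\mu b\}$.

If $p=v_d$, again balance $\delta_s$. Since $F\ge b$ everywhere, $(s'-\ell)A=Z-\ell A\ge b(M-\ell)$. Thus $A\ge\mu b$.

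If $s\le p<v_d$, let $\nu_0$ be the distribution on $\{v_1,p\}$ with $\mathbb E[(v'-s')F(v)]=0$. It has
$$A=\frac{b(p'-\ell)}{b(p'-\ell)+(1-b)(s'-\ell)}\ge\frac{bp'}{bp'+(1-b)s'}=tu_e(t).$$
If $\nu_0$ is admissible, balance it. Otherwise mix it with $\delta_s$ so that $\mathbb E_\nu v'=M$. This mixture has $Z=s'A$ and is supported where $F\ge b$. Hence $(s'-\ell)A=\mathbb E_\nu[(v'-\ell)F(v)]\ge b(M-\ell)$, so $A\ge\mu b$. ∎

### A.2 Proof of Theorem 7

Rescale prices so that Algorithm 1 earns $1$. Every single price and every policy from Lemma 4 then earns at most $1$. We must show $\sum_eR_e\le\Gamma_n$.

Order the groups so that $t_1\le\dots\le t_n$. Define the *weight* $w_e=b_e/h$ and the *relative price* $\rho_e=hp_e=h/(t_e+h)$, so that $R_e=w_e\rho_e$. The single prices $p_e$ and $v_d$ give
$$\sum_{f\le e}w_f\le\frac1{\rho_e},\qquad R_e\le1,\qquad F_e(v_d)\le h. \tag{3}$$
If $h\ge1$, all prices are at most $1$, and
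$$\sum_eR_e=\int_0^1\sum_{e:\,p_e\ge x}b_e\,dx\le\int_0^1\min\{n,1/x\}\,dx=1+\ln n\le\Gamma_n.$$
So assume $h<1$.

**Step 1: Loads and credits.** Put
$$\lambda(t)=\frac1{1+t-h},\qquad L_e(t)=\min\{u_e(t),\,w_e\lambda(t)\}.$$
For $t\ge h$, the number $\mu=t\lambda(t)/h$ lies in $[1,1/h]$. By Lemma 4 and (3),
$$\sum_{e:\,t_e\le t}L_e(t)\le1+\lambda(t)\qquad\text{for all }t\in\{t_1,\dots,t_n\}\text{ with }t\ge h. \tag{4}$$
Let $\tau_e=\max\{t_e,h\}$, and define the *credit* $k_e=\min\{1,b_e/\tau_e\}$. Then $R_e\le k_e\le w_e$. For $t\ge\tau_e$,
$$\frac1{u_e(t)}=t+t_e\Big(\frac1{b_e}-1\Big)\le\frac{\tau_e}{b_e}+t-\tau_e\le\frac{1+t-h}{k_e}.$$
Therefore
$$L_e(t)\ge k_e\lambda(t)\qquad(t\ge\tau_e). \tag{5}$$

If $\sum_ek_e\le2$, we are done. Otherwise let $j$ be the first index with $k_1+\dots+k_j>2$. Then $j\ge3$. By (3), $\rho:=\rho_j<1/2$, so $t_j>h$.

The groups before $j$ form the *head*. A group $e\ge j$ is *heavy* if $w_e\ge1$, and *light* otherwise. If $j$ is light, move a fraction of it into the head so that the head has total credit exactly $2$. Its weight, credit, revenue and load $L_j$ are divided in the same proportion.

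Write the total credit of the head as $1+\theta$, where $0<\theta\le1$. Either $\theta=1$, or $j$ is heavy and $b_j/t_j\ge k_j>1-\theta$. Since $b_e/t_e-R_e=\rho_eb_e/t_e$, in both cases
$$\sum_{\rm heavy}\frac{b_e}{t_e}\ge\sum_{\rm heavy}R_e+(1-\theta)\rho. \tag{6}$$

**Step 2: Slack in the head.** Let $y_x=\min\{\theta,x/(1-x)\}$ and $I=\int_0^\rho(\theta-y_x)\,dx$. We claim
$$\sum_{\rm head}R_e\le1+\theta-I. \tag{7}$$
Divide each head group's credit into pieces with *discounts* $\delta\in[0,1]$, so that its revenue is the sum of $(1-\delta)\times\text{credit}$ over its pieces:

- (a) If $t_e\ge h$ and $k_e=b_e/t_e$, use one piece with $\delta=\rho_e$. This includes any fraction of group $j$.
- (b) If $t_e<h$ and $k_e=w_e$, use one piece with $\delta=1-\rho_e$.
- (c) Otherwise $k_e=1$ and $b_e>t_e$, so $1-\rho_e<R_e\le1$. Give credit $(1-R_e)/\rho_e$ the discount $\rho_e$, and give the rest discount $0$.

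Fix $x<\rho$. The pieces with $\delta\le x$ have total credit at most $1/(1-x)$. To see this, let $e$ be the last group owning such a piece. It has type (b) or (c), because $\rho_e\ge\rho$. By (3), all earlier groups together have credit at most $1/\rho_e-w_e=(1-R_e)/\rho_e$. The total is thus at most $1/\rho_e\le1/(1-x)$ in type (b), and at most $1$ in type (c).

The pieces with $\delta>x$ therefore have credit at least $\big(1+\theta-\frac1{1-x}\big)_+=\theta-y_x$. Integrating over $x\in(0,\rho)$ proves (7).

**Step 3: Building a schedule.** For $h\le a\le t$, let
$$g(a,t)=\frac h{a+h(t-a)}.$$
This decreases in $a$, and $g(h,t)=\lambda(t)$. A heavy group has $u_e(t)\le w_eg(t_e,t)$, so $L_e=u_e$. A light group has $L_e(t)\ge w_eg(t_e,t)$. By (4) and (5), at every time $t\in\{t_j,\dots,t_n\}$,
$$\theta\lambda(t)+\sum_{{\rm heavy},\ t_e\le t}u_e(t)+\sum_{{\rm light},\ t_e\le t}w_e\,g(t_e,t)\le1. \tag{8}$$

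Let $\bar y=\min\{\theta,\rho/(1-\rho)\}<1$ and take $y\in[0,\bar y]$. Form a schedule with parameter $\theta-y$ and two kinds of entries.

- Each heavy group gives the entry $(t_e,\,t_e/b_e-t_e)$, with size $b_e/t_e$ and load $u_e(t)$.
- Start a counter at $y$ and add the light weights in order. Whenever the counter reaches or passes a new integer, at a group with arrival time $a$, create the *merged* entry $(a,\,a/h-a)$. It has size $h/a$ and load $g(a,t)$.

Regard the initial weight $y$ as arriving at time $h$, so that it accounts for the part $y\lambda(t)$ of (8). Each merged entry then replaces one unit of weight that arrived no later than it. As $g$ decreases in $a$, this does not increase the load. Also $1/(1+t)\le\lambda(t)$. So (8) bounds the load at every arrival, and the load decreases between arrivals. The schedule is valid.

Each light group creates at most one entry, so there are at most $n-j+1\le n-2$ entries. Let $U(y)$ be the total size of the merged entries. Lemma 6 gives
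$$\theta+\sum_{\rm heavy}\frac{b_e}{t_e}+U(y)-y\le\Gamma_n-1. \tag{9}$$

**Step 4: Choosing the offset.** Let $W(x)$ be the total light weight with $\rho_e>x$. Since $h/t_e=\int_0^{\rho_e}(1-x)^{-2}dx$,
$$\sum_{\rm light}R_e=\int_0^\rho W(x)\,dx,\qquad U(y)=\int_0^\rho\frac{\lfloor W(x)+y\rfloor}{(1-x)^2}\,dx.$$
Draw $Y\in[0,\bar y]$ with
$$\Pr[Y\ge y]=S(y):=\Big(\frac1{1+y}-\frac1{1+\bar y}\Big)_+\qquad(y>0),$$
placing the remaining probability at $0$.

Fix $x\in(0,\rho)$ and let $z=1+\lfloor W(x)\rfloor-W(x)\in(0,1]$. Then $\mathbb E\lfloor W(x)+Y\rfloor=\lfloor W(x)\rfloor+S(z)$. The convex function $y\mapsto y+S(y)/(1-x)^2$ is minimized at $y_x$. Hence
$$\frac{\mathbb E\lfloor W(x)+Y\rfloor}{(1-x)^2}\ge W(x)-1+z+\frac{S(z)}{(1-x)^2}\ge W(x)-1+y_x+\frac{S(y_x)}{(1-x)^2}.$$
The substitution $y=x/(1-x)$ shows that the last term integrates to $\int_0^{\bar y}S(y)\,dy=\mathbb EY$. Therefore
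$$\mathbb E[U(Y)-Y]\ge\sum_{\rm light}R_e-(1-\theta)\rho-I. \tag{10}$$

Averaging (9) and inserting (6) and (10) gives
$$\sum_{\rm heavy}R_e+\sum_{\rm light}R_e\le\Gamma_n-1-\theta+I.$$
Adding (7) yields $\sum_eR_e\le\Gamma_n$. ∎

### A.3 Proof of Lemma 6

We use induction on $N$. The case $N=0$ is immediate. Suppose the lemma holds for $N-1$ but fails for $N$.

**Step 1: A tight maximizer.** Consider the schedules with value at least $1+x_1+\dots+x_N$. Deleting an entry leaves a schedule, so all their sizes lie in $[x_N,1]$. They thus form a bounded set. The set is also closed, since the load constraint is unchanged if "$t_e\le t$" is replaced by "$t_e<t$", and that form passes to limits. Choose a schedule of maximum value and, subject to this, minimum $\sum_et_e$. Order its entries by time.

An entry of size $r$ at time $0$ has load $r/(1+rt)\ge r/(1+t)$. It could be absorbed into $\theta$, contradicting the induction hypothesis. So $t_1>0$.

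Moving an entry earlier at the same size lowers its load from its old arrival time onward. If $\theta=0$, the first entry could be moved to time $0$, so $\theta>0$. Likewise,
$$\frac\theta{1+t_e}+\sum_{f\le e}\frac1{t_e+c_f}=1\qquad\text{for every }e, \tag{11}$$
since otherwise entry $e$ could move slightly earlier. In particular, the arrival times are distinct.

We may therefore perturb $\theta$ within $[0,1]$, or any $c_e$ within $[0,\infty)$, and recompute the times from (11). Small perturbations give valid schedules whose values vary smoothly.

Let $j$ be the last index with $c_j>0$, and let $j=0$ if there is none.

**Step 2: If $c_f\ge1$ for all $1\le f<j$, then $\theta=1$.** Suppose $\theta<1$, and vary $\theta$ with all $c_f$ fixed. For an entry $e$ of size $r$, equation (11) reads $\theta=A(r)B(r)$, where
$$A=1-r-\sum_{f<e}r\xi_f,\qquad B=1+\frac1r-c_e=1+t_e,\qquad \xi_f=\frac1{1+(c_f-c_e)r}.$$
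Here $A,B>0$, and
$$A'=-1-\sum_f\xi_f^2,\quad A''=\frac2r\sum_f\xi_f^2(1-\xi_f),\quad B'=-\frac1{r^2},\quad B''=\frac2{r^3}.$$
Thus $(AB)'<0$ and
$$(AB)''>\frac2{r^2}\sum_{f<e}\xi_f^2\big(1+Br(1-\xi_f)\big).$$
Every summand is nonnegative. If $e>j$, then $c_e=0$ and $\xi_f\le1$. If $e\le j$, then $Br\xi_f=(1+t_e)/(t_e+c_f)\le1$.

So each $r_e$ has positive second derivative in $\theta$, contradicting maximality. This proves the step.

If $j=0$, it follows that $\theta=1$. Then (11) and (2) give $r_i=x_i$, and the lemma does not fail. It remains to rule out $j\ge1$.

**Step 3: Optimality conditions for $c_j$.** Treat $\theta/(1+t)$ as an entry with index $0$, parameter $c_0=1$ and multiplicity $\theta$. Write $\sum^*$ for a sum over $0\le e<j$ with this multiplicity.

Rescale time, including all $c_e$, so that $t_j+c_j=1$. The capacity becomes a constant $C$. Put
$$\tau=t_j\in(0,1),\quad a_e=\frac1{\tau+c_e},\quad \gamma=\kappa^2=\sum\nolimits^*a_e^2,\quad M=1+\gamma,\quad \beta=\frac\gamma M,$$
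with $\kappa>0$. Then $a_e\le\kappa$ for all $0\le e<j$. For $e=0$ this uses Step 2: either $\theta=1$, or $a_0\le a_f$ for some $1\le f<j$.

The entries before $j$ fill the capacity at some time $\tau-\Delta$ with $0<\Delta\le\tau$. This time is $t_{j-1}$ if $j\ge2$, and is $0$ if $j=1$, by Step 2. Comparing it with time $\tau$ gives
$$\sum\nolimits^*\frac{\Delta a_e^2}{1-\Delta a_e}=1. \tag{12}$$
The capacity released between times $\tau$ and $\tau+z$ by the entries $0,\dots,j$ is
$$G(z)=\frac z{1+z}+\sum\nolimits^*\frac{a_e^2z}{1+a_ez}.$$
Let $\Phi(z)=(\tau+z)G(z)$. Since $c_{j+i}=0$, entry $j+i$ arrives at $\sigma_i=\tau+z_i$, where $\Phi(z_i)=i$.

Now vary $c_j$, writing dots for derivatives. Differentiating (11) gives
$$\dot r_j=-\Big[(t_j+c_j)^2+\Big(\sum\nolimits^*(t_j+c_e)^{-2}\Big)^{-1}\Big]^{-1}.$$
At the maximizer, $\dot t_j=-1/M$ and $\dot r_j=-\beta$. Using $\sum^*a_e^3\le\kappa\gamma$ and $\kappa-1\le M/4$,
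$$\ddot r_j=\frac{2\beta}{M^2}\Big(\gamma^2-\frac{\sum^*a_e^3}{\gamma}\Big)\ge2\beta\Big(1-\frac{2M-1+\kappa}{M^2}\Big)\ge2\beta\Big(1-\frac9{4M}\Big).$$
For the later entries,
$$\omega_i:=\dot r_{j+i}=\frac1{(\sigma_i+c_j)^2D_i},\qquad D_i=i+\Big(\frac{\sigma_i}{\sigma_i+c_j}\Big)^2+\sum\nolimits^*\Big(\frac{\sigma_i}{\sigma_i+c_e}\Big)^2.$$
Both $\sigma_i$ and $D_i$ decrease with $c_j$, so $\ddot r_{j+i}\ge-2\omega_i/(1+z_i)$. At the maximizer,
$$\frac1{\omega_i}=(1+z_i)^2\big(i+\sigma_i^2G'(z_i)\big)=(1+z_i)^2\,\sigma_i\,\Phi'(z_i). \tag{13}$$
Put $y_i=z_i/(1+z_i)$. The first- and second-order conditions for a maximum give
$$\sum_i\omega_i=\beta,\qquad \bar y:=\frac1\beta\sum_i\omega_iy_i\le\frac9{4M}. \tag{14}$$
We show that (14) is impossible.

**Step 4: The case $\gamma\ge1$.** By Cauchy–Schwarz, $G(z)^2\le Mz^2G'(z)$. Hence $\sigma_i^2G'(z_i)\ge i^2/(Mz_i^2)$. Applying the AM–GM inequality in (13) gives
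$$\frac{\omega_i}{y_i(1-y_i)}\le\frac{\sqrt M}{2i^{3/2}}.$$
We have $\sum_{i\ge1}i^{-3/2}<8/3$, and $1/(y(1-y))$ is convex on $(0,1)$. Jensen's inequality therefore gives
$$1-\frac1M=\beta\le\frac43\sqrt M\,\bar y(1-\bar y).$$

If $2\le M\le9/2$, the right side is at most $\sqrt M/3$. But $1-1/M-\sqrt M/3$ is concave in $\sqrt M$ and positive at both endpoints, a contradiction.

If $M\ge9/2$, then (14) bounds the right side by $2\sqrt{\bar y}(1-\bar y)\le4/(3\sqrt3)<7/9$. Since $\beta\ge7/9$, this is again a contradiction.

**Step 5: The case $\gamma<1$.** Equation (12) implies both $1\le\tau\gamma/(1-\tau\kappa)$ and $1\le\gamma+\sum^*a_e^3/(1-\kappa)$. Thus
$$\tau\ge\frac1{\kappa(1+\kappa)},\qquad \sum\nolimits^*a_e^3\ge(1-\gamma)(1-\kappa). \tag{15}$$
As $\tau<1$, we get $\kappa>0.618$ and $\gamma>0.38$.

The function
$$\Phi'(z)=C-\frac{c_j}{(1+z)^2}-\sum\nolimits^*\frac{c_e}{(\tau+z+c_e)^2}$$
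is positive, increasing and concave. So $1/[(1+z)^2(\tau+z)\Phi'(z)]$ is a product of positive, decreasing, convex functions of $z$. Since $\Phi^{-1}$ is increasing and concave, this product is also convex as a function of $\Phi(z)$.

By (13), its value at $\Phi=i$ is $\omega_i$. Convexity bounds that value by the integral over $\Phi\in[i-\frac12,i+\frac12]$. With $\eta=\Phi^{-1}(1/2)$, we obtain
$$\sum_i\omega_i\le\int_\eta^\infty\frac{dz}{(1+z)^2(\tau+z)}\le\frac1{2(1+\eta)(\tau+\eta)}=\frac{G(\eta)}{1+\eta}. \tag{16}$$
The second inequality holds because $(1+z)/(\tau+z)$ decreases. It suffices to show that this bound is less than $\beta$.

*Suppose $\eta\ge0.35$.* By (15), it is enough that
$$2.7\,\frac{\kappa^2}{1+\kappa^2}\Big(\frac1{\kappa(1+\kappa)}+0.35\Big)>1.$$
This is equivalent to $1.7\kappa-0.055\kappa^2(1+\kappa)>1$. The left side increases on $[0,1]$ and exceeds $1.01$ at $\kappa=0.618$.

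*Suppose $\eta<0.35$.* Since all $a_e\le1$, the ratio $G(z)/(1+z)$ increases on $[0,1]$. So it is enough that $G(0.35)<1.35\beta$. Write
$$G(z)=\frac z{1+z}+\gamma z-z^2\sum\nolimits^*\frac{a_e^3}{1+a_ez}.$$
By (15), it suffices that $P(\gamma)+Q(\gamma)>7/27$, where
$$P(\gamma)=\frac{1.35\gamma}{1+\gamma}-0.35\gamma,\qquad Q(\gamma)=\frac{0.35^2(1-\gamma)(1-\sqrt\gamma)}{1+0.35\sqrt\gamma}.$$
The function $P$ is concave and $Q$ is decreasing. Their endpoint values therefore give these lower bounds:

| Range of $\gamma$ | $P\ge$ | $Q\ge$ |
|---|---|---|
| $[0.38,\,0.4]$ | 0.2387 | 0.0221 |
| $[0.4,\,0.5]$ | 0.2457 | 0.0143 |
| $[0.5,\,1]$ | 0.2750 | 0 |

In each row, $P+Q\ge0.26>7/27$.

In both subcases (16) contradicts (14). This completes the induction. ∎

### A.4 Proof of Theorem 8

Fix $n$ and let $\varepsilon\to0$. Put $H=\varepsilon^{-2}$ and
$$V=\{\varepsilon,\ x_{n-2},\dots,x_1,\ \varepsilon^{-1},\ H\}.$$
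Every group accepts the price $\varepsilon$ with probability $1$. At higher prices:

- Group 1 accepts with probability $1/H$.
- Group 2 accepts with probability $\varepsilon$ up to the price $\varepsilon^{-1}$, and with probability $\varepsilon/H$ at $H$.
- Group $i+2$ accepts with probability $1$ up to $x_i$, and with probability $\varepsilon/H$ above $x_i$.

Then $\mathrm{Disc}=\Gamma_n$. Take any doubly fair policy, with mean offer $\lambda H$, mean paid price $s$ and acceptance rates $A_e$. Every lottery puts mass at least $\lambda-\varepsilon$ on $H$. It therefore puts mass at most $\Lambda=1-\lambda+\varepsilon$ elsewhere.

Group 1 yields at most $\lambda+\varepsilon$. For Group 2,
$$(1+s)A_2=\mathbb E[(1+v)F_2(v)]\le(1+\varepsilon)\Lambda+2\varepsilon,$$
so it yields at most $\Lambda s/(1+s)+O(\varepsilon)$.

For Group $i+2$, we have $A_{i+2}\le\Lambda+\varepsilon$ and $(s-x_i)A_{i+2}\le\varepsilon$. It yields $O(\sqrt\varepsilon)$ if $s>x_i+\sqrt\varepsilon$, and at most $\Lambda s+O(\varepsilon)$ otherwise.

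Let $k$ be the number of groups in this last case. If $k\ge1$, then $s\le x_k+\sqrt\varepsilon$. By (2), or trivially if $k=0$, the total revenue is at most
$$\lambda+\Lambda\Big(\frac s{1+s}+ks\Big)+O(\sqrt\varepsilon)\le1+O(\sqrt\varepsilon).$$
The constants depend only on $n$. Together with Theorem 7, this shows $\mathrm{Disc}/\mathrm{Fair}\to\Gamma_n$. ∎

### A.5 Proof of Theorem 9

Each $R_e$ is at most $\mathrm{Single}$, and a single price satisfies all the fairness conditions considered. So all three ratios are at most $n$.

**Part 1.** For large $K$, take $V=\{K^{-1},K^{1/2},K,K^2,\dots,K^n,K^{n+2}\}$. Let $F_e$ equal $1$ at $v_1$, equal $K^{-e}$ on $(v_1,K^e]$, and equal $K^{-n-3}$ above $K^e$. Then $p_e=K^e$ and $\mathrm{Single}\le1+nK^{-1/2}$.

Apply Lemma 4 with $s=K^{1/2}$ and $\mu=K^n$. Since $t_e\le b_e$, we have $u_e(t)\ge1/(1+t)$. Also $\mu b_e/t\ge1$, while $t\to0$ and $h\mu/t\to0$ as $K\to\infty$. Hence $\mathrm{Fair}\ge n-o(1)$.

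**Part 2.** Fix $\varepsilon\in(0,1)$. Take $V=\{\varepsilon,H_1,\dots,H_n\}$, with $1<H_1<\dots<H_n$ chosen below. Let $F_e$ equal $1$ at $\varepsilon$, equal $1/H_e$ on $(\varepsilon,H_e]$, and equal $H_e^{\alpha-1}v^{-\alpha}$ above $H_e$. Every $R_e$ equals $1$.

Let $\sigma^\alpha$ be the common value of $\mathbb E[v^\alpha\mid\text{purchase}]$, and let $A_e$ be the acceptance rate of group $e$. Then $A_e\sigma^\alpha=\mathbb E[v^\alpha F_e(v)]\le H_e^{\alpha-1}$. By Jensen's inequality, group $e$ yields at most
$$A_e\sigma\le(H_e/\sigma)^{\alpha-1}.$$
Splitting its prices at $\varepsilon H_e$ shows that it also yields at most
$$\varepsilon+\sigma^\alpha/(\varepsilon H_e)^{\alpha-1}.$$
So revenue above $2\varepsilon$ from group $e$ confines $\sigma$ to a bounded interval whose left endpoint tends to infinity with $H_e$. Choose the $H_e$ successively so that these intervals are disjoint. Every feasible policy then earns at most $1+2n\varepsilon$, while $\mathrm{Disc}=n$. ∎

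## References

- S. Alaei, J. Hartline, R. Niazadeh, E. Pountourakis and Y. Yuan (2019). Optimal auctions vs. anonymous pricing. *Games and Economic Behavior*. arXiv:1507.02615.
- D. Bergemann, F. Castro and G. Weintraub (2022). Third-degree price discrimination versus uniform pricing. *Games and Economic Behavior*. arXiv:1912.05164.
- D. Bertsimas, V. Farias and N. Trichakis (2011). The price of fairness. *Operations Research*.
- J. Bulow and J. Roberts (1989). The simple economics of optimal auctions. *Journal of Political Economy*.
- A. Charnes and W. Cooper (1962). Programming with linear fractional functionals. *Naval Research Logistics Quarterly*.
- S. Chawla, J. Hartline, D. Malec and B. Sivan (2010). Multi-parameter mechanism design and sequential posted pricing. *STOC*.
- X. Chen, J. Lyu, X. Zhang and Y. Zhou (2021). Fairness-aware online price discrimination with nonparametric demand models. arXiv:2111.08221.
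- X. Chen, D. Simchi-Levi and Y. Wang (2023). Utility fairness in contextual dynamic pricing with demand learning. arXiv:2311.16528.
- M. Cohen, A. Elmachtoub and X. Lei (2022). Price discrimination with fairness constraints. *Management Science*.
- J. Hartline and T. Roughgarden (2009). Simple versus optimal mechanisms. *EC*.
- Y. Jin, S. Jiang, P. Lu and H. Zhang (2021). Tight revenue gaps among multi-unit mechanisms. *EC*. arXiv:2102.07454.
- Y. Jin and Y. Li (2026). Coarse price discrimination. arXiv:2611.29933.
- Y. Jin, P. Lu, Q. Qi, Z. G. Tang and T. Xiao (2019). Tight approximation ratio of anonymous pricing. *STOC*. arXiv:1811.00763.
- W. Madow (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*.
- D. Malueg and C. Snyder (2006). Bounding the relative profitability of price discrimination. *International Journal of Industrial Organization*.
- R. Myerson (1981). Optimal auction design. *Mathematics of Operations Research*.
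- J. Xu, D. Qiao and Y.-X. Wang (2023). Doubly fair dynamic pricing. *AISTATS*, PMLR 206:9941–9975. arXiv:2209.11837.
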